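# Ridesharing with Changing Driver Location Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much revenue a ridesharing platform can earn when drivers' location preferences are private and change over time, and time off carries no penalty. The model is a stationary continuum with concave rider revenue and drivers who maximize long-run average payoff. Utilities for the $n$ locations lie in $\{0,\dots,k\}$, are at least one unit below the cost of a trip, and follow a common ergodic Markov chain. For every demand pattern and driver supply, we show that one table of nonnegative trip wages, with no reports or tracking, supports an equilibrium earning an $\Omega(1/\log(nk\tau\psi))$ fraction of the first-best revenue. Here $\tau$ is a mixing time and $\psi$ measures how predictable preference changes are. Conversely, no finite-memory mechanism that leaves time off unpenalized can guarantee more than an $O(1/\log n)$ fraction, even when each driver has one favorite location at a time, $\psi=1$, and $\tau\le n$.

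## 1 Introduction

A driver may want to work downtown in the morning, near her child's school in the afternoon, and close to home at night. When the trips on offer do not suit her, she can close the app and return later. Drivers value this freedom highly [Chen et al., 2019]. Platforms have reasons to limit it, and some use dispatch algorithms that favor long or consecutive hours [Chen et al., 2024].

Rheingans-Yoo et al. [2019] brought private location preferences into ridesharing mechanism design. Their mechanism, PARM, asks each driver for her favorite location, pays her less there, and reclassifies and fines her if her behavior contradicts her report. It attains the first-best revenue when supply is unlimited or demand is symmetric. The authors close by cautioning that this approach depends on preferences that seldom change.

Changing preferences create an incentive problem of a different kind. A driver who may pause for free can delay a trip until she happens to like it. If the platform leaves her little surplus, her time is cheap, and she will wait a long while. On a network, this holds up every later trip that she was to serve. We ask how much of the first best survives, and how elaborate a mechanism must be to secure it.

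In Section 2, we extend the model of Rheingans-Yoo et al. so that a driver's whole vector of location utilities follows a Markov chain and her outside option is available in every period. In Section 3, we present the *Posted-Wage Ridesharing Mechanism* (PWRM). For integer utilities bounded by $k$, trip cost at least $k+1$, and concave rider revenue, it has an equilibrium that earns at least
$$\frac{\text{first-best revenue}}{12\log_2(100\,nk\tau\psi)}.$$
The factor does not otherwise depend on demand, supply, the number of types, or how rare any preference is. In Section 4, we prove a matching bound against all finite-memory mechanisms that leave time off unpenalized, including those that use reports, lotteries, quotas, and deferred pay.

A fee for time off would recover the first best. So among economies with $k,\tau,\psi\le n$, driver flexibility costs the platform a factor of $\Theta(\log n)$ in the worst case, and eliciting and tracking preferences improves this factor by at most a constant. Omitted proofs are in Appendices A and B.

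### 1.1 Related Work

Our model descends from those of Bimpikis et al. [2019] and Rheingans-Yoo et al. [2019]. The first has homogeneous drivers, as does the incentive analysis of Ma et al. [2019], and the second has fixed preferences. To our knowledge, no revenue guarantee was known for changing private preferences on a network.

Linking decisions over time is known to relax incentive constraints [Jackson and Sonnenschein, 2007; Escobar and Toikka, 2013]. Ashlagi et al. [2016] study repeated sales under ex post participation, and Bergemann and Strack [2022] let the buyer choose when to enter. Closest in motivation is Liu [2025], who gives conditions under which an optimal contract induces a worker with i.i.d. costs to work consecutively once she starts. We let the worker stop the contract's clock at any time.

The step that turns a loss of surplus along geometrically scaled prices into revenue is due to Balcan et al. [2008], Briest et al. [2010], and Chawla et al. [2019]. It loses a factor equal to the number of scales, which is not bounded a priori in our setting. The main work in our guarantee is to show that two short ranges of scales suffice. We also use standard facts about average-reward Markov decision processes (MDPs) [Puterman, 1994].

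## 2 Model

Time is discrete, the locations are $L=\{1,\dots,n\}$, and a trip between any two locations (possibly equal) takes one period. Serving a mass $x\in[0,D_{ij}]$ of riders from $i$ to $j$ at the market-clearing price yields revenue $R_{ij}(x)$ per period. Each $R_{ij}$ is continuous and concave, with $R_{ij}(0)=0$. Uniformly distributed rider values are one example.

There is a mass $s>0$ of drivers. Each has a private *type* $\theta$ in a finite set. Types evolve independently across drivers, according to an irreducible, aperiodic Markov chain $P$ with stationary distribution $\pi$. In each period, a driver at $i$ sees her type and then either makes a trip, with or without a rider, or stays at $i$ and takes her outside option. Relative to the outside option, a trip from $i$ costs her $W-v_\theta(i)$, where
$$v_\theta(i)\in\{0,1,\dots,k\},\qquad k\ge1,\qquad W\ge k+1 .$$
Drivers maximize the long-run average of payments minus costs.

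Two parameters describe how preferences change. Let $A_{il}=\{\theta:v_\theta(i)\ge l\}$.

- The *mixing time* $\tau$ is the least positive integer with $P^\tau(\theta,\theta')\ge\pi(\theta')/2$ for all $\theta,\theta'$.
- The *predictability* $\psi$ is the least number $\psi\ge1$ with $P(\theta,A_{il})\le\psi\,\pi(A_{il})$ for all $i,l$ and all $\theta\notin A_{il}$.

Suppose the type is redrawn from an arbitrary distribution $\pi$ with probability $\rho$ in each period. Then $\psi=1$ and $\tau\le\lceil1/\rho\rceil$. If the utility for each location is instead redrawn independently with probability $\rho$, then $\psi=1$ and $\tau\le\lceil\ln(2n)/\rho\rceil$.

A *mechanism* keeps an account for each driver, with any finite number of states. The state $\sigma$ records her location and anything else the platform wishes to remember. In each state she picks from a finite menu of *options*. An option is a binding lottery over outcomes, each consisting of a trip (or no trip), a payment of either sign, and a next state. Reports are modeled as choices of options.

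**Definition 1.** A mechanism is *flexible* if every menu includes *time off*: no trip, no payment, and no change to the account. It *posts wages* $w\ge0$ if the account records only the location, and a driver at $i$ may take time off or make any trip $i\to j$ for payment $w_{ij}$.

### 2.1 Steady-State Equilibrium

A mechanism presents each driver with a finite MDP on pairs $(\sigma,\theta)$. Let $G(\sigma,\theta)$ be her optimal long-run average payoff. For a distribution $\mu$ over (account state, type, option), let $f_{ij}(\mu)$ be the probability of a trip $i\to j$, and let $C(\mu)$ be the expected cost.

**Definition 2.** A *steady-state equilibrium* is a pair $(\mu,x)$ satisfying:

- (C1) *Stationarity.* Under $\mu$, next period's $(\sigma,\theta)$ has the same distribution as this period's.
- (C2) *Best response.* The expected one-period payoff under $\mu$ equals $\mathbb E_\mu G$.
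- (C3) *Feasibility.* $0\le x_{ij}\le\min\{D_{ij},\,s f_{ij}(\mu)\}$ for all $i,j$.

Its *revenue* is $\sum_{ij}R_{ij}(x_{ij})$ minus total payments to drivers. As usual, the platform selects the equilibrium.

Let $\mathcal M$ be the polytope of stationary distributions over (location, type, trip or no trip). A platform that observes types need only reimburse costs. The *first-best revenue* $\mathrm{FB}$ is therefore the maximum of $\sum_{ij}R_{ij}(x_{ij})-sC(\mu)$ over $\mu\in\mathcal M$ and $x$ satisfying (C3).

## 3 The Posted-Wage Ridesharing Mechanism (PWRM)

Throughout this section, let $Q=100\,nk\tau\psi$.

**Theorem 1.** *In every economy of Section 2, there are posted wages $w\ge0$, common to all drivers, and a steady-state equilibrium under them with revenue at least $\mathrm{FB}/(12\log_2Q)$.*

### 3.1 A Marked-Up Form of the Optimization

Suppose the platform acts as though each rider from $i$ to $j$ costs it an extra *markup* $\varphi_{ij}\ge0$:
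$$V(\varphi)=\max\Big\{\sum_{ij}\big(R_{ij}(x_{ij})-\varphi_{ij}x_{ij}\big)-sC(\mu)\;:\;\mu\in\mathcal M,\ \text{(C3)}\Big\}.\tag{1}$$
This is a concave program, $V$ is nonincreasing, and $V(0)=\mathrm{FB}$. A scalar used in place of a vector denotes the *flat* vector with that value on every trip. For $w\in\mathbb R^{L\times L}$, define
$$U(w)=\max_{\mu\in\mathcal M}\big(w\cdot f(\mu)-C(\mu)\big),\qquad R^*(w)=\sum_{ij}\max_{0\le x\le D_{ij}}\big(R_{ij}(x)-w_{ij}x\big).$$
Here $U(w)$ is a driver's optimal payoff at wages $w$. It is nonnegative and nondecreasing. Each summand of $R^*$ is nonnegative and nonincreasing.

**Lemma 1.** *We have $V(\varphi)=\min_{w\ge0}\{R^*(w+\varphi)+sU(w)\}$. If $w$ is a minimizer and $(\mu,x)$ solves (1), then $(\mu,x)$ is an equilibrium under posted wages $w$, with revenue*
$$\mathrm{Rev}(\varphi)=R^*(w+\varphi)+\varphi\cdot x\;\ge\;V(\varphi)-V(2\varphi).$$

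Let $\lambda$ and $\mu^*$ be the wages and steady state for $\varphi=0$, and let $g=U(\lambda)$. Then $\mathrm{FB}=\mathrm{Rev}(0)+sg$, so $sg\le \mathrm{FB}$ is the surplus that the wages $\lambda$ leave to drivers.

The next lemma records what the freedom to wait implies. We write $Pu(j,\theta)=\sum_{\theta'}P(\theta,\theta')u(j,\theta')$.

**Lemma 2.** *Let $w\in\mathbb R^{L\times L}$ and $U=U(w)$. There are numbers $H(i)$ and $u(i,\theta)\ge0$ such that, with $a_{ij}=w_{ij}-W+H(j)-H(i)$,*
$$a_{ij}+v_\theta(i)+Pu(j,\theta)\le U+u(i,\theta),\tag{2}$$
$$Pu(i,\theta)\le U+u(i,\theta).\tag{3}$$
*Equality holds in (2) on every trip used by an optimal $\mu$. Moreover:*

1. *$U+\mathbb E_\pi u(i,\theta)\le3\tau U$ for every $i$.*
2. *$a_{ij}\le U$, and $a_{ij}+l\le3\tau U/\pi(A_{il})$ whenever $A_{il}\neq\emptyset$.*
3. *$u\le2\tau k+3n\tau U$.*
4. *Call $\theta$ eager if $Pu(j,\theta)\ge1/2$ for some $j$. The eager types have probability at most $6n\tau U$.*

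### 3.2 Constructing PWRM

A flat markup barely affects the drivers' surplus when it is well below $g$, and removes that surplus once it reaches $n(g+k)$. If $g$ is not too small, few doublings separate these values, and Lemma 1 suffices. But $g$ can be arbitrarily small.

When $0<g<Q^{-7}$, we therefore also use markups that depend on location. Let $l_i$ be the largest level with $\pi(A_{il_i})\ge Q^2g$, and set
$$p_i=\pi(A_{il_i}),\qquad F_i=\frac{3\tau g}{p_i}+Q^4g,\qquad\hat\varphi_{ij}=F_i+F_j.\tag{4}$$
Intuitively, $3\tau g/p_i$ bounds the value of the time spent waiting at $i$ for utility $l_i$. Note that $F_i\le0.04/Q$.

**Definition 3.** PWRM solves (1) for $\varphi=0$ and, if $g>0$, for the following markups:

- If $g\ge Q^{-7}$: the flat markups $2^rg/16$, for integers $0\le r<\lceil8\log_2Q\rceil$.
- If $g<Q^{-7}$: the flat markups $2^rQ^{-4}$ and the markups $2^rQ^{-5}\hat\varphi$, for integers $0\le r<\lceil5\log_2Q\rceil$.

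It posts the wages that Lemma 1 gives for the candidate with the highest revenue.

**Lemma 3.** *(i) $V(b)\le\mathrm{Rev}(0)$ for every flat markup $b\ge n(g+k)$. (ii) If $0<g<Q^{-7}$, then $\hat\varphi\cdot f(\mu^*)\le3Q^4g$.*

**Lemma 4.** *If $0<g<Q^{-7}$ and $0\le\lambda'\le\lambda$, then*
$$U\big((\lambda'-\hat\varphi)^+\big)\le U(\lambda'-Q^{-4})+g/20 .$$

Lemma 4 is the key step. Most entries of $\hat\varphi$ may be far smaller than $Q^{-4}$, yet they remove nearly as much surplus as that flat markup. Briefly, under $\hat\varphi$ no cycle of trips is profitable at utilities up to $l_i$, and it does not pay to move in anticipation of higher utilities. The remaining surplus comes from rare episodes of higher utility, which a driver can wait for while making very few trips.

**Proof of Theorem 1.** Let $\mathrm{ALG}$ be the revenue of PWRM. If $g=0$, then $\mathrm{ALG}=\mathrm{FB}$.

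Suppose $g\ge Q^{-7}$. The first-best solution is feasible in (1), so $V(g/16)\ge\mathrm{FB}-sg/16\ge\frac{15}{16}\mathrm{FB}$. Also $Q^8g/16\ge n(g+k)$. Summing Lemma 1 over the candidates and applying Lemma 3(i) gives $V(g/16)\le(\lceil8\log_2Q\rceil+1)\mathrm{ALG}$, which suffices.

Suppose $0<g<Q^{-7}$, and let $\eta=Q^{-4}$ and $\bar r=\lceil5\log_2Q\rceil$. Lemmas 1 and 3 give
$$\mathrm{FB}-0.03\,sg\le V(Q^{-5}\hat\varphi)\le V(\hat\varphi)+\bar r\,\mathrm{ALG},\qquad V(\eta)\le(\bar r+1)\mathrm{ALG}.$$
To connect these, let $w'$ be the wages for the flat markup $\eta$, and let $\lambda'=\min\{\lambda,w'+\eta\}$ coordinatewise. Then $R^*(\lambda')\le R^*(\lambda)+R^*(w'+\eta)$ and $\lambda'-\eta\le w'$. Using $(\lambda'-\hat\varphi)^+$ in the minimum of Lemma 1, and then Lemma 4,
$$\begin{aligned}V(\hat\varphi)&\le R^*(\lambda')+sU\big((\lambda'-\hat\varphi)^+\big)\\&\le R^*(\lambda)+R^*(w'+\eta)+sU(w')+0.05\,sg\\&\le\mathrm{ALG}+V(\eta)+0.05\,sg.\end{aligned}$$
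Hence $0.92\,\mathrm{FB}\le(2\bar r+2)\mathrm{ALG}\le(10\log_2Q+4)\mathrm{ALG}$. The theorem follows because $Q\ge100$. ∎

### 3.3 Cases with First-Best Revenue

Any loss requires both flexibility and scarce supply.

**Proposition 1.** *In every economy of Section 2:*

1. *A mechanism that charges for time off earns $\mathrm{FB}$ in an equilibrium that gives drivers exactly their outside option.*
2. *Posted wages earn $\mathrm{FB}$ whenever $s$ is sufficiently large.*

The first part is a lease of the kind studied by Angrist et al. [2021]. The second carries the unlimited-supply result of Rheingans-Yoo et al. over to changing preferences.

## 4 Limits of Flexible Mechanisms

We now show that the logarithmic loss is unavoidable, even with a single favorite location.

**Theorem 2.** *For every integer $J\ge2$, there is an economy with $n=2^{O(J)}$ locations in which $\mathrm{FB}>0$ and every steady-state equilibrium of every flexible mechanism earns at most $(54/J)\,\mathrm{FB}$. In this economy each type has utility $1$ at one location and $0$ elsewhere, types are redrawn with a constant probability in each period, $\psi=1$, and $\tau\le n$.*

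**The economy.** Let $N_j=8J\cdot16^{J-j}$ for $j=1,\dots,J$, and set
$$N=\sum_jN_j,\quad m=10N,\quad\beta=3^{-1/m},\quad\rho=1-\beta,\quad M=8N^2J^2m,\quad\varepsilon=\frac1{\rho M}.$$
Then $1/m\le\rho\le1.1/m$. Certain trips are *roads*. They form a ring of $N$ *stages* in series, followed by a *corridor* of $M$ roads leading back to the first stage. Each stage has a hub and $NJ$ disjoint parallel branches
$$\text{hub}\to a\to b\to c\to\text{next hub},$$
where the last stage leads to the start of the corridor. Each branch also has its own loop of $m$ roads through its location $c$. Of the stages, $N_j$ have *level* $j$ and *threshold* $q=j/J$.

We name each type by its favorite location. Types are redrawn with probability $\rho$ per period. In each branch of a stage with threshold $q$,
$$\pi(a)=4J\varepsilon,\qquad\pi(b)=2q\varepsilon,\qquad\pi(c)=\varepsilon/J .$$
These probabilities sum to at most $7N^2J^2\varepsilon\le7/8$. The rest goes to one extra location that is on no road.

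Driver supply is $s=1$. Each road has a unit mass of riders who all value the trip at $W$, except for one corridor road, where they value it at $W-K$ with $K=\frac32N-1$. There are no riders off the roads, and $W$ is sufficiently large. We have $\tau\le m\le n\le2M=2^{O(J)}$.

**Intuition.** An informed platform holds a driver at a hub until her favorite is one of the many locations $c$, and then sends her there. She collects about $3/2$ units of utility, and the wait is short. A driver can instead collect $2$ units, by leaving when her favorite is some $a$ and then waiting a long time at $b$. She prefers this when her value of time is below the stage's threshold, and the proof shows that lotteries cannot restore the fast outcome. Whatever value of time the platform leaves her, the most numerous of the affected stages are those where the wait barely pays for itself. These stages absorb her time and generate almost no revenue.

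## 5 Discussion

Posted wages keep a logarithmic fraction of the first best when preferences change, and no flexible mechanism has a guarantee of better order when $k,\tau,\psi\le n$. In the worst case, then, the power to charge for time off is worth much more to a platform than the power to ask about preferences or track behavior.

The results have limits. They are worst-case statements, and elicitation may still help on a particular network. All drivers follow the same ergodic chain, so permanent differences among them are not covered. Theorem 2 assumes finite memory and lets rider values vary by trip. It remains open whether richer flexible mechanisms can remove the dependence on $\tau$ and $\psi$ when these are very large relative to $n$.

## Appendix A: Proofs for Section 3

We use two facts about a finite MDP with rewards $r$ and optimal average payoff $G$ [Puterman, 1994, Chapters 8–9]. Below, $y'$ is the state that follows action $o$ in state $y$.

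- (M1) There is a function $h$ with $G(y)\ge\mathbb EG(y')$ and $G(y)+h(y)\ge r(y,o)+\mathbb Eh(y')$ for all $y$ and $o$.
- (M2) If every state can be reached from every other, then $G$ is constant and equals the largest mean reward of a stationary state-action distribution. In this case $h$ can be chosen so that, in every state, some action makes the second inequality of (M1) tight.

Fact (M2) applies under posted wages, because a driver can go to any location and then wait for any type. We also use that stationary trip flows form a circulation, and so decompose into simple cycles.

### A.1 Proof of Lemma 1

Dualize the constraints $x_{ij}\le sf_{ij}(\mu)$ with multipliers $w_{ij}\ge0$. They hold strictly when $x=0$ and drivers choose trips uniformly at random, so strong duality holds and the dual minimum is attained. The Lagrangian separates, with maximum $R^*(w+\varphi)+sU(w)$.

At a primal-dual optimum, $\mu$ attains $U(w)$, which is (C2). Also $x$ attains $R^*(w+\varphi)$, and $s\,w\cdot f(\mu)=w\cdot x$. Revenue is therefore $\sum R_{ij}(x_{ij})-w\cdot x=R^*(w+\varphi)+\varphi\cdot x$. Finally, $(\mu,x)$ is feasible for the markup $2\varphi$, so $V(\varphi)-V(2\varphi)\le\varphi\cdot x$. ∎

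### A.2 Proof of Lemma 2

Take $h$ from (M2), and let $H(i)=\min_\theta h(i,\theta)$ and $u=h-H$. This gives (2) and (3). Averaging them under an optimal $\mu$ shows that they are tight on its support. Let $\theta_i$ be a type with $u(i,\theta_i)=0$.

*Part 1.* Iterating (3) gives $\frac12\mathbb E_\pi u(i,\theta)\le P^\tau u(i,\theta_i)\le\tau U$.

*Part 2.* Inequality (2) at $\theta_i$ gives $a_{ij}\le U$. Averaging (2) over $\pi$ conditioned on $A_{il}$ gives $a_{ij}+l\le U+\mathbb E_\pi u(i,\theta)/\pi(A_{il})$. Now apply part 1.

*Part 3.* Let $\bar u(\theta)=\max_iu(i,\theta)$. At every $(i,\theta)$, either (3) or some instance of (2) is tight. Since $a_{ij}\le U$, it follows that $\bar u\le k+P\bar u$. Thus
$$\bar u\le\tau k+P^\tau\bar u\le\tau k+\tfrac12\mathbb E_\pi\bar u+\tfrac12\max\bar u,$$
and $\mathbb E_\pi\bar u\le3n\tau U$ by part 1.

*Part 4.* We have $\mathbb E_\pi Pu(j,\theta)\le3\tau U$. Apply Markov's inequality and sum over $j$. ∎

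### A.3 Proof of Lemma 3

Apply Lemma 2 to $\lambda$.

(i) Let $w=(\lambda-b)^+$, and consider the sum of $w_{ij}-W+k$ around a simple cycle. If all its wages are zero, the sum is negative. Otherwise it is at most $\sum(a_{ij}+k)-b\le n(g+k)-b\le0$. Hence $U(w)=0$, and $V(b)\le R^*(w+b)\le R^*(\lambda)=\mathrm{Rev}(0)$.

(ii) Suppose type $\theta\notin A_{il_i}$ makes a trip $i\to j$ under $\mu^*$. Equality in (2) and part 2 give
$$Pu(j,\theta)\ge-a_{ij}-(l_i-1)\ge1-3\tau g/p_i\ge1/2,$$
so $\theta$ is eager. The departure rate from $i$ is thus at most $p_i+6n\tau g\le2p_i$. Arrivals equal departures, and the total trip rate is at most $1$. Therefore $\hat\varphi\cdot f(\mu^*)\le2(6n\tau g+Q^4g)\le3Q^4g$. ∎

### A.4 Proof of Lemma 4

Let $\eta=Q^{-4}$, $w=(\lambda'-\hat\varphi)^+$, and $\tilde w_{ij}=\lambda'_{ij}-F_i$. The wages $\tilde w$ may be negative and serve only in the analysis. Let $g'=U(\lambda'-\eta)$. Both $U(w)$ and $g'$ are at most $g$.

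**Step 1: $U(w)\le U(\tilde w)+0.005g$.** Apply Lemma 2 to $w$, and consider the stationary process of an optimal $\mu$. A *visit* to $j$ consists of a trip arriving at $j$ together with the next trip. Almost surely, every trip belongs to two visits.

Call a trip *unpaid* if its wage under $w$ is zero. Relative to $\lambda'$, the wages $\tilde w$ deduct $F_j$ once for each visit to $j$. The wages $w$ deduct at least this much unless both trips of the visit are unpaid. So $U(w)-U(\tilde w)$ is at most $\max_jF_j$ times the rate of such visits.

Consider one, with unpaid trips $i\to j$ by type $\theta$ and $j\to j'$ by type $\theta'$. Compare the equality (2) for $i\to j$ with the inequality (2) for the direct trip $i\to j'$, whose wage is nonnegative. This gives $H(j')-H(j)\le Pu(j,\theta)$. Equality for $j\to j'$ gives $H(j')-H(j)+Pu(j',\theta')\ge W-k\ge1$. So $\theta$ or $\theta'$ is eager, and such visits have rate at most $12n\tau g$. The claim follows from $F_j\le0.04/Q$.

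**Step 2: a potential.** From now on, let $H$ and $u$ be given by Lemma 2 for the wages $\lambda'-\eta$. Give trip $i\to j$ the weight
$$y_{ij}=\lambda'_{ij}-W+l_i-3\tau g/p_i+H(j)-H(i).$$
Part 2 of that lemma shows $y_{ij}\le\eta$. The terms in $H$ cancel around a cycle, so part 2 applied to $\lambda\ge\lambda'$ shows that no cycle has positive weight. Let $E(i)$ be the largest weight of a walk from $i$, allowing the empty walk. Then
$$0\le E(i)\le(n-1)\eta,\qquad y_{ij}+E(j)-E(i)\le0 .$$

Let $S=\bigcup_iA_{i,l_i+1}$. By the choice of $l_i$, we have $\pi(S)\le nQ^2g$. Define
$$z(j,\theta)=\mathbf 1\{\theta\notin S\}\sum_{\theta'\in S}P(\theta,\theta')\,u(j,\theta').$$
Part 3 of Lemma 2 gives $u\le3\tau k$, and $P(\theta,S)\le\psi nQ^2g$ for $\theta\notin S$. Hence $0\le z\le\zeta$, where $\zeta=0.03\,Q^3g$.

Set $h(i,\theta)=H(i)+E(i)+\mathbf 1\{\theta\in S\}u(i,\theta)$. Consider the one-period payoff under $\tilde w$ plus the expected change in $h$, for an action that ends at location $j$.

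- If $\theta\in S$, it is at most $g'+n\eta$, by (2), (3), and $\tilde w\le\lambda'$.
- If $\theta\notin S$, then $v_\theta(i)\le l_i$. So it is at most $z(j,\theta)-Q^4g$ for a trip, and equals $z(j,\theta)$ for time off.

Let $(i_t,\theta_t)$ be a stationary process that is optimal for $\tilde w$, and let $\bar f$ be its total trip rate. The expected change in $h$ is zero, so
$$U(\tilde w)\le\pi(S)(g+n\eta)-Q^4g\,\bar f+\mathbb E\,z(i_1,\theta_0).\tag{5}$$

**Step 3: anticipation does not pay.** Let $\bar z_j=\mathbb E_\pi z(j,\theta)$ and $\chi(j,\cdot)=\sum_{t\ge0}\big(P^tz(j,\cdot)-\bar z_j\big)$. The operator $P^\tau$ at least halves the oscillation of any function, so $|\chi|\le2\tau\zeta$. Since $\chi-P\chi=z-\bar z$, stationarity gives
$$\mathbb E[z(i_1,\theta_0)-\bar z_{i_1}]=\mathbb E[\chi(i_1,\theta_0)-\chi(i_1,\theta_1)]=\mathbb E[\chi(i_1,\theta_0)-\chi(i_0,\theta_0)]\le4\tau\zeta\bar f .$$
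As $4\tau\zeta\le Q^4g$ and $\pi(S)(g+n\eta)\le0.001g$, inequality (5) yields $U(\tilde w)\le\max_j\bar z_j+0.001g$.

**Step 4: $\bar z_j\le g'+0.031g$.** Start the type chain from $\pi$, and let $T\ge0$ be its first time in $S$. By (3), $u(j,\theta_t)-g't$ is a supermartingale. Stopping it at $\min\{T,Q\}$ and using part 1 of Lemma 2,
$$3\tau g+Qg'\ge\mathbb E[u(j,\theta_T);1\le T\le Q]=\sum_{t=0}^{Q-1}\mathbb E[z(j,\theta_t);T>t]\ge Q\big(\bar z_j-\zeta Q\pi(S)\big).$$
Here $3\tau g/Q\le0.03g$, and $\zeta Q\pi(S)\le0.03\,nQ^6g^2\le0.001g$.

Together, the four steps give $U(w)\le g'+0.037g$. ∎

### A.5 Proof of Proposition 1

*Part 1.* Pay $\lambda_{ij}$ for each trip and charge $g$ in every period, including time off. The charge does not affect choices, so $\mu^*$ remains optimal for drivers and gives them payoff $0$. Revenue is $\mathrm{Rev}(0)+sg=\mathrm{FB}$.

*Part 2.* For any supply, $\mathrm{FB}$ is at most the value of the best circulation when each trip from $i$ costs $W-\max_\theta v_\theta(i)\ge 1$. Some finite supply $s_0$ attains this value: drivers follow the cycles of that circulation, waiting at each location until their utility for it is maximal. So the first best is constant for $s\ge s_0$. For $s>s_0$, Lemma 1 at supply $s_0$ gives $R^*(\lambda)+sg=\mathrm{FB}\le R^*(\lambda)+s_0g$. Hence $g=0$ and $\mathrm{Rev}(0)=\mathrm{FB}$. ∎

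## Appendix B: Proof of Theorem 2

Call a trip a *hit* if it starts at the driver's current favorite location. A *spell* is the run of periods between consecutive redraws.

### B.1 The First Best

Consider the following policy. At each hub, the driver waits until her favorite is the location $c$ of some branch, and then drives there. She goes around the loop as long as she finds herself at $c$ with favorite $c$, and then moves on.

Her expected number of hits per stage is at least $\beta^3/(1-\beta^m)\ge\frac32(1-3\rho)$. So the expected surplus per circuit of the ring is at least $\frac32N(1-3\rho)-K\ge\frac12$.

The expected wait at a hub is at most $1/(\rho NJ\pi(c))=M/N$. After each loop, her favorite is again $c$ with probability at most $1/2$. A circuit therefore takes at most $2M+N(4+2m)\le3M$ periods in expectation. Both bounds hold whatever her type at the start of the circuit, so
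$$\mathrm{FB}\ge\frac1{6M}.\tag{6}$$

### B.2 Accounting in Equilibrium

Fix a flexible mechanism and an equilibrium. Serving a rider on every road trip is feasible and can only raise revenue, and it makes revenue linear in $\mu$. Each ergodic component of $\mu$ satisfies (C1) and (C2), so we may assume $\mu$ is ergodic. By (M1), $G$ is then constant on its support. In this appendix, we call that constant $g$. Time off ensures $g\ge0$.

Let $f$ be the rate of trips on the road with fare $W-K$, and let $\xi$ be the rate of off-road trips. Revenue is
$$\Pi=(\text{rate of hits})-Kf-W\xi-g.$$
We may assume $\Pi\ge0$, so that $\xi\le1/W$. We write $\lesssim$ for an inequality that holds up to an error tending to $0$ as $W\to\infty$, for fixed $J$ and uniformly over mechanisms and equilibria. Up to such an error, flow conservation gives flow $f$ through each stage and along each corridor road.

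For each stage, let $d$ be $1/M$ times the probability that the driver is in one of its branches, loops included. The corridor occupies a share of time $\gtrsim Mf$, so
$$f+\sum_{\text{stages}}d\lesssim1/M.\tag{7}$$

Fix a stage with threshold $q$. Let $X_{i\theta}$ be the rate of departures from $i$ by type $\theta$, where $i,\theta\in\{a,b,c\}$ belong to the same branch, summed over branches. Then
$$X_{aa}+X_{ab}+X_{ac}\lesssim f,\qquad X_{bb}+X_{bc}\lesssim f,$$
$$X_{bb}\lesssim X_{ab}+2qd,\qquad X_{bc}\lesssim X_{ac}+d/J,\qquad X_{cc}\lesssim\tfrac32(X_{bc}+d/J).$$
The first line is flow conservation. The next two bounds hold because a driver leaving $b$ with type $\theta$ either drove there with that type or drew it while there. Such draws occur at total rate at most $\rho\pi(\theta)Md$.

For the last bound, a type-$c$ spell with a hit must contain a departure from $b$, begin on the loop, or contain an off-road trip. After its first hit, further hits are at least $m$ periods apart unless an off-road trip intervenes. Apart from one hit per off-road trip, such a spell therefore has at most $1/(1-\beta^m)=3/2$ hits in expectation.

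Let $Y=X_{aa}+X_{bb}+X_{cc}$ be the stage's rate of hits. These inequalities imply
$$Y\lesssim f+\tfrac12X_{ac}+2qd+3d/J,\qquad Y\lesssim2f-\tfrac12X_{ac}+2d/J.\tag{8}$$
Let $r=\min\{gM,1\}$, and define the stage's *excess* as $\Delta=Y-\frac32f-rd-4d/J$. The average of the two bounds in (8), and the second bound alone, give
$$\Delta\lesssim(q-r)d,\qquad\Delta\lesssim f/2-rd.\tag{9}$$
By (7) and $g\ge r/M$,
$$\Pi\lesssim(1-r)f+\sum_{\text{stages}}(\Delta+4d/J).\tag{10}$$

### B.3 The Incentive Constraint

**Lemma 5.** *In a stage with $q\ge r+1/J$, we have $\Delta\lesssim-f/4+2qd$.*

*Proof.* Here $r<1$, so $g/\rho=r\varepsilon$. Take $h$ from (M1). By (C1) and (C2), its inequality is tight on the support of $\mu$. Because types are redrawn, every account state $\sigma$ in the support occurs with every type. For these states, define
$$u_\sigma(\theta)=h(\sigma,\theta)-\mathbb E_\pi h(\sigma,\cdot)+g/\rho .$$
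The inequality for time off says exactly that $u_\sigma\ge0$. Since $\mathbb E_\pi u_\sigma=r\varepsilon$, in each branch of the stage we have
$$u_\sigma(a)\le\frac1{4J},\qquad u_\sigma(b)\le\frac r{2q},\qquad u_\sigma(c)\le J.\tag{11}$$

Let $(\sigma_t)$ be the account of a driver who starts at $\sigma$ and always chooses as type $c$ does. Subtract type $c$'s equality from type $\theta$'s inequality for the same option, and iterate. For any stopping time $T$, possibly infinite,
$$u_\sigma(\theta)-u_\sigma(c)\ge\mathbb E\Big[\sum_{t<T}\beta^t\big(I_t(\theta)-I_t(c)\big)+\beta^T\big(u_{\sigma_T}(\theta)-u_{\sigma_T}(c)\big)\Big],\tag{12}$$
where $I_t(i)$ indicates a trip from $i$ in period $t$.

Let $\xi_\sigma$ be the probability that a type-$c$ driver in state $\sigma$ makes an off-road trip before her spell ends. By stationarity,
$$\sum_\sigma\mu(\sigma,c)\,\xi_\sigma\le\sum_{t\ge0}\min\{1/W,\beta^t\}\lesssim0.\tag{13}$$

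Suppose $\sigma$ is located at $b$. Apply (12) with $\theta=b$, stopping just after the first off-road trip. Before that trip, departures from $c$ come after a departure from $b$ and are at least $m$ periods apart. The sum over those periods is therefore at least $-1/2$. With (11), this gives
$$u_\sigma(c)\le\frac12+\frac r{2q}+(J+1)\xi_\sigma .$$

Now suppose $\sigma$ is located at $a$. Let $p_\sigma$ be the probability that type $c$ leaves $a$ before her spell ends. Apply (12) with $\theta=a$, stopping just after the first trip. Bounding the terminal term by the last display if that trip is on the road, and by (11) otherwise,
$$\frac1{4J}\ge p_\sigma\Big(\frac12-\frac r{2q}\Big)-(J+1)\xi_\sigma .$$
Since $(q-r)/(2q)\ge1/(2J)$, we get $p_\sigma\le\frac12+2J(J+1)\xi_\sigma$.

A driver begins a stay at $a$ within a type-$c$ spell either by arriving or by a redraw. Over all branches, this happens at rate $\lesssim f+d/J$. By (13), $X_{ac}\lesssim\frac12(f+d/J)$. Substituting into the first bound of (8) proves the lemma. ∎

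### B.4 Summing over Stages

If $r\ge1-1/J$, then (9) gives $\Delta\lesssim d/J$ in every stage. By (7) and (10), $\Pi\lesssim5/(JM)$.

Otherwise, let $j$ be the least level with $j/J\ge r+1/J$, so that $j/J-r<2/J$. We bound the excess in three groups of stages.

- Below level $j$, the first bound of (9) gives $\Delta\lesssim d/J$.
- At level $j$, combine Lemma 5 with weight $1/j$ and the first bound of (9) with weight $1-1/j$. This gives $\Delta\lesssim-f/(4j)+4d/J$.
- At level $j+i$ with $i\ge1$, combine the two bounds of (9) with weights $r/q$ and $1-r/q$. This gives $\Delta\lesssim\frac{q-r}{2q}f\le\frac{i+2}{2j}f$.

The total coefficient of $f$ in (10) is then at most
$$1+\frac{N_j}j\Big(-\frac14+\sum_{i\ge1}\frac{i+2}{2\cdot16^i}\Big)\le1-\frac{N_j}{8j}\le0 .$$
So in both cases $\Pi\lesssim8/(JM)$. For sufficiently large $W$, every equilibrium of every flexible mechanism has $\Pi\le9/(JM)$. By (6), this is at most $(54/J)\,\mathrm{FB}$. ∎
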